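# What robust expectiles determine: identification of the distribution and the mean under two truncation parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The expectiles of a distribution determine it, which is why expectile regression can reveal heterogeneity. For heavy-tailed data, Zhao, Yan and Zhang truncate the asymmetric square loss at an upper threshold $C_u$ and a lower threshold $C_l$. We ask what the resulting robust expectiles, taken at all levels, still determine. They determine every integrable distribution if and only if at least one threshold is infinite. For the mean the answer is arithmetic: with finite thresholds, the mean is determined if and only if one of $C_u$ and $|C_l|$ is an integer multiple of the other. In particular, the classical Huber M-quantiles determine the mean but not the variance. All counterexamples have compact support and continuous densities. Consequently a covariate can drive the conditional variance, and for all but countably many threshold ratios also the conditional mean, while its robust coefficient is zero at every level. For errors unbounded below, a second upper threshold restores identification.

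## 1 Introduction

Expectile regression goes back to Aigner, Amemiya and Poirier (1976) and Newey and Powell (1987). Its use for heterogeneous data rests on a uniqueness theorem: the expectiles at all levels determine the distribution (Newey and Powell, 1987, Theorem 1). A covariate that affects the conditional law of the response must therefore affect some conditional expectile.

Expectiles are sensitive to heavy tails, and the usual remedy is to make the loss linear for large residuals, as in Huber (1964). With one threshold this gives the M-quantiles of Breckling and Chambers (1988), studied in high dimension by Man, Tan, Wang and Zhou (2024). Zhao, Yan and Zhang (2019) introduced separate thresholds for the two sides. They bound the bias as the thresholds diverge, and they detect heteroscedasticity by comparing fits at several levels. Such comparisons raise the question of whether the uniqueness theorem survives truncation.

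The closest earlier work concerns the functional itself. Jones (1994) and Daouia and Paindaveine (2019, Theorem 2.1) showed that the M-quantiles of a law are the quantiles of a transformed law. Our question is whether this transformation is injective. Taggart (2022) studied the two-threshold functional, characterized its scoring functions, and observed that at a fixed level it ignores the tails. Konen and Paindaveine (2025) studied existence and breakdown of M-quantiles. To our knowledge, identification from all levels together has not been decided for any finite threshold.

In this paper we decide it for every pair of thresholds, both for the distribution and for the mean. The choice of two different thresholds turns out to matter. Thresholds in ratio $1:1$ or $1:2$ preserve the mean of every integrable law, although the score is bounded. Thresholds in ratio $2:3$, or in any irrational ratio, do not.

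Section 2 reduces the problem to a difference equation. Section 3 states the results, and Section 4 applies them to regression. The proofs are in the Appendix.

## 2 Methodology

### 2.1 Robust Expectile Curve

Write $a=C_u$ and $b=-C_l$, with $a,b\in(0,\infty]$. The robust asymmetric loss is defined by $\psi_\alpha(0)=0$ and
$$\psi_\alpha'(r)=2\alpha\min(r_+,a)-2(1-\alpha)\min((-r)_+,b).$$
Throughout, laws have finite mean. For $y$ with distribution function $F$, put
$$G(m)=\mathbb E(m-y)_+,\qquad L(m)=\int_{m-b}^mF,\qquad U(m)=\int_m^{m+a}(1-F).\tag{2.1}$$
The minimizers of $\mathbb E\{\psi_\alpha(y-m)-\psi_\alpha(y)\}$ form the set
$$m_\alpha(F)=\{m:\alpha U(m)=(1-\alpha)L(m)\};$$
compare Taggart (2022, equation (3.6)). We call $\alpha\mapsto m_\alpha(F)$, $0<\alpha<1$, the *robust expectile curve*.

Let $s_-\le s_+$ be the ends of the support. Then $L(m)>0$ exactly for $m>s_-$, and $U(m)>0$ exactly for $m<s_+$. Point masses are the only laws whose curve is a single point, and we set them aside. For any other law the sets $m_\alpha$ cover exactly $(s_-,s_+)$. Knowing the curve is the same as knowing this interval and the odds function $R=L/U$ on it.

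The reflection $y\mapsto-y$ exchanges $a$ with $b$ and $L$ with $U$. We use it to pass between the two tails.

### 2.2 A Difference Equation

For two laws $F,\tilde F$, let $H=\tilde G-G$. This function is continuous, with $H(-\infty)=0$ and $H(\infty)=\mathbb Ey-\mathbb E\tilde y$. Put
$$\Delta_+H(m)=H(m+a)-H(m),\qquad\Delta_-H(m)=H(m)-H(m-b).$$
Then $\tilde L=L+\Delta_-H$ and $\tilde U=U-\Delta_+H$. Equal curves give $\tilde LU=L\tilde U$, that is,
$$\mathcal D_GH:=L\,\Delta_+H+U\,\Delta_-H=0\quad\text{on }\mathbb R.\tag{2.2}$$
Where $U>0$, this reads
$$\mathcal A_RH(m):=(1-R(m))H(m)+R(m)H(m+a)-H(m-b)=0.\tag{2.3}$$
For finite thresholds, solving for $H(m-b)$ continues a solution to the left. Where $L>0$, solving for $H(m+a)$ continues it to the right. We call these the backward and forward recursions.

The following condition gives a converse.

**Condition 2.1.** $F$ has a continuous density $f$ that is positive exactly on a bounded open interval. The function $H\in C^2(\mathbb R)$ solves (2.2), satisfies $H(-\infty)=0$, and obeys $|H''|\le Kf$ for some $K$.

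Under this condition we may rescale $H$ so that $K=1/2$. Then
$$F_\tau=F+\tau H',\qquad|\tau|\le1,\tag{2.4}$$
are distribution functions with the same support and the same single-valued curve. The mean of $F_\tau$ is that of $F$ minus $\tau H(\infty)$.

## 3 Main Results

We say that the curve *determines* a quantity if any two laws with the same curve share that quantity.

**Theorem 3.1 (Identification of the Distribution).** The robust expectile curve determines the distribution if and only if $\max(C_u,|C_l|)=\infty$.

**Theorem 3.2 (Identification of the Mean).** The robust expectile curve determines the mean if and only if $\max(C_u,|C_l|)$ is infinite or is an integer multiple of $\min(C_u,|C_l|)$.

Truncating only one side therefore loses no information. The necessity parts of both theorems follow from the next result, which shows that the failures are not caused by heavy tails, atoms or gaps in the support.

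**Theorem 3.3 (Laws with a Common Curve).** For all finite $a,b$ there is a pair $(F,H)$ satisfying Condition 2.1 such that the variance of $F_\tau$ is not constant in $\tau$. If neither threshold is an integer multiple of the other, the pair can be chosen with $H(\infty)\ne0$, so that the laws $F_\tau$ have distinct means.

When bounded scores are needed on both sides, varying one threshold can replace the lost information.

**Theorem 3.4 (Identification from Two Curves).** Let $a<a'<\infty$ and $b<\infty$, and suppose the support of $F$ is unbounded below. If $\tilde F$ has the same curve as $F$ for both $(a,b)$ and $(a',b)$, then $\tilde F=F$.

## 4 Heterogeneity Detection

Let $\mathbf x$ contain an intercept and have a finite, nonsingular second moment matrix, with $x_1$ uniform on $[-1,1]$. Let $\boldsymbol\beta^*_\alpha(C_u,C_l)$ minimize $\mathbb E\psi_\alpha(y-\mathbf x'\boldsymbol\beta)$. This is the pseudo true coefficient of Zhao, Yan and Zhang (2019).

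**Corollary 4.1.** For all finite thresholds there is a model with bounded errors in which:

1. the conditional robust expectile is linear in $\mathbf x$ at every level;
2. the slopes of $\boldsymbol\beta^*_\alpha(C_u,C_l)$ do not depend on $\alpha$, and the slope of $x_1$ is zero;
3. the conditional variance depends on $x_1$.

If neither threshold is an integer multiple of the other, the conditional mean can also be made linear in $\mathbf x$ with a nonzero slope on $x_1$. If one threshold is a multiple of the other, statements 1 and 2 force the conditional mean to have the same slopes as the robust fit.

To see this, fix $\boldsymbol\gamma$ with $\gamma_1=0$. Given $\mathbf x$, let $y-\mathbf x'\boldsymbol\gamma$ have the law (2.4) from Theorem 3.3, with $\tau=x_1$. The conditional risk has the unique minimizer $\mathbf x'\boldsymbol\gamma+m_\alpha(F)$, and the conditional mean is $\mathbf x'\boldsymbol\gamma-H(\infty)x_1$ plus a constant. The last assertion is Theorem 3.2, applied to the conditional laws of the residual.

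These are population statements for thresholds held fixed across levels. They do not conflict with consistency under diverging thresholds. We make no claim about how large the hidden effects can be.

## 5 Appendix

**Proof of sufficiency in Theorems 3.1 and 3.2.** Let $H$ come from two laws with the same curve, and put $c=H(\infty)$. By reflection, assume $a\le b$.

If $a=b=\infty$, then (2.2) reads $cL(m)+(\mathbb Ey-m)H(m)=0$. Taking $m=\mathbb Ey$ gives $c=0$, and then $H=0$. This is the classical case.

Now let $a<\infty$, and let $b$ be infinite or a multiple of $a$. Summing (2.3) gives, for $m<s_+$,
$$H(m)=-\sum_{j\ge0}R(m-jb)\,\Delta_+H(m-jb),\qquad\sum_{j\ge0}R(m-jb)\le\frac{G(m)}{U(m)}.\tag{5.1}$$
The inequality holds because $U$ is nonincreasing. Only the term $j=0$ is present if $b=\infty$.

Choose $m_*\in(s_-,s_+)$ with $G(m_*)/U(m_*)\le1/4$, and let $M(m)=\sup_{i\ge0}|H(m-ia)|$ over integers $i$. All points in (5.1) lie in $m+a\mathbb Z$, so $M(m)\le M(m+a)/2$ for $m\le m_*$. Since $M(m+a)=\max\{|H(m+a)|,M(m)\}$, it follows that
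$$M(m)\le\tfrac12|H(m+a)|,\qquad m\le m_*.\tag{5.2}$$

Suppose $H$ has no zero in $(s_-,m_*+a]$, say $H>0$ there. As $H=0$ on $(-\infty,s_-]$, (5.2) gives $\Delta_+H\ge0$ on $(-\infty,m_*]$. Then (5.1) gives $H(m_*)\le0$, a contradiction.

Hence $H(x)=0$ for some $x\in(s_-,m_*+a]$. By (5.2), $H$ vanishes at $x-a,x-2a,\dots$. By the forward recursion it vanishes on all of $x+a\mathbb Z$. Thus $c=0$, and the means agree.

If $b=\infty$, then (2.2) becomes $H(m+a)=\{1-U(m)/G(m)\}H(m)$ for $m>s_-$. Therefore
$$0=c=H(m)\prod_{j\ge0}\Big\{1-\frac{U(m+ja)}{G(m+ja)}\Big\}.$$
We have $\sum_jU(m+ja)=\mathbb E(y-m)_+<\infty$, so the product is nonzero unless one of its factors is zero. The function $G-U$ is strictly increasing on $(s_-,\infty)$, so this happens for only countably many $m$. By continuity $H=0$. ∎

**Proof of Theorem 3.4.** Here $L>0$ everywhere. Let $U_a,U_{a'}$ be the two versions of $U$. For $m<s_+$, eliminating $\Delta_-H$ between the two versions of (2.2) gives
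$$H(m+a)=(1-w)H(m)+wH(m+a'),\qquad w=U_a(m)/U_{a'}(m)\in(0,1].$$
For $m\ge s_+$ this holds with $w=1$, since $H$ is constant there.

If $\sup H>\max\{0,H(\infty)\}$, the identity fails when $m+a$ is the largest maximizer. The same argument applies to the infimum. So $H$ has one sign, say $H\ge0$.

With $m_*$ as above and $m\le m_*$, (2.3) gives
$$H(m-nb)\ge H(m)\prod_{j<n}\{1-R(m-jb)\}\ge\tfrac34H(m).$$
Letting $n\to\infty$ shows that $H=0$ on $(-\infty,m_*]$. The forward recursion then gives $H=0$ everywhere. ∎

From now on the thresholds are finite, and $N=a+b$.

**Proof of Theorem 3.3 when one threshold is a multiple of the other.** By scaling and reflection, take $a=1$ and $b=B\in\mathbb N$. Consider laws with support $[-\frac12,N+\frac12]$. For $|t|<1/4$ and $0\le j\le N$, put
$$g_j=G(t+j),\qquad q=\mathbb E(y-t-N)_+,\qquad R_j=R(t+j).$$
For $j\le B$ we have $R_j=(g_j-g_{j-B})/(1-g_{j+1}+g_j)$, where $g_i=0$ for $i<0$. Define
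$$h_0=\frac{-g_0}{1-g_1},\quad h_1=1,\quad h_{j+1}=\Big(1-\frac1{R_j}\Big)h_j\ \ (1\le j<B),\quad h_N=\frac{-q}{g_N-g_1-q},$$
and $h_j=0$ for all other integers $j$. The values $H(t+j)=h_j$ satisfy (2.2) at every point of $t+\mathbb Z$ except possibly $t+B$. There the equation is
$$\Theta:=(1-R_B)h_B+R_Bh_N-h_0=0.$$

Regard $\Theta$ as a rational function of $(g_0,\dots,g_N,q)$. At the point $g_j=j/2$, $q=0$, we have $R_j=j$ for $j\le B$, $(h_0,\dots,h_N)=(0,1,0,\dots,0)$ and $\Theta=0$. The nonzero partial derivatives at that point are
$$\partial_{g_0}\Theta=2\ \ (4\text{ if }B=1),\qquad\partial_{g_2}\Theta=\partial_q\Theta=-2.$$

We choose $F$ so that $\Theta$ vanishes to second order at $t=0$. Fix a small $\epsilon>0$.

* At $t=0$, set $g_j=j/2+\epsilon(j-2)^2$. Solving $\Theta=0$ gives $q>0$ of order $\epsilon$.
* We have $\dot g_j=F(j)$ and $\dot q=F(N)-1$. Set $F(j)=\frac12+2\epsilon(j-2)$ for $1\le j\le B$, and $F(N)=\frac34$. Solving $\dot\Theta=0$ gives $F(0)=\frac14+O(\epsilon)$.
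* $\ddot\Theta$ is affine in $f(0),\dots,f(N)$, with a positive coefficient on $f(0)$ and a negative one on $f(N)$. Choose positive values with $\ddot\Theta=0$.

These data satisfy
$$F(j)<g_{j+1}-g_j<F(j+1),\qquad0<g_0<F(0)/2,\qquad0<q<\{1-F(N)\}/2.$$
They are therefore realized by a smooth density that is positive on $(-\frac12,N+\frac12)$.

Since $\partial_{g_0}\Theta\neq0$, there is a smooth $\gamma(t)=O(t^3)$ such that replacing $g_0$ by $g_0+\gamma(t)$ makes $\Theta$ vanish for small $t$. Add $\gamma(m)\chi_0(m/\eta)$ to $G$, where $\chi_0$ is smooth, supported in $[-2,2]$ and equal to one on $[-1,1]$. This changes the density by $O(\eta)$, and only near $0$. For small $\eta$ we obtain a law with $\Theta=0$ on $[-\eta,\eta]$.

Take a smooth nonzero $\phi\ge0$ supported in $(-\eta,\eta)$. Set $H(t+j)=\phi(t)h_j(t)$, and $H=0$ elsewhere. Condition 2.1 holds. Because $\sum_jh_j$ is close to one, $\int H>0$. The mean of $F_\tau$ is constant, and its variance changes by $2\tau\int H$. ∎

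In the remaining case, neither threshold is a multiple of the other. We build solutions from the two ends of the support, arrange for them to agree almost exactly in the middle, and remove the mismatch by changing $F$. The correction can also absorb a small difference of means.

We write $\|\cdot\|$ for the $C^2$ norm and $K$ for positive constants depending only on $a,b$. Let $\chi$ be a smooth function equal to $0$ on $(-\infty,-N]$ and to $1$ on $[N,\infty)$.

For $j\in\mathbb Z$ put $\xi_j=2\pi j/N$ and $\omega_j=e^{ia\xi_j}=e^{-ib\xi_j}$. If $R=1+r$ is constant, $e^{(i\xi_j+\delta)m}$ solves (2.3) exactly when $(1+r)e^{N\delta}-r\bar\omega_je^{b\delta}=1$. For small $r$, the implicit function theorem gives simple roots
$$\zeta_j(r)=i\xi_j-r(1-\bar\omega_j)/N+O(r^2),\quad\text{uniformly in }j.\tag{5.3}$$

The first lemma is the only place where the arithmetic assumption is used.

**Lemma 5.1.** There are an index $k$ with $\omega_k\notin\mathbb R$ and a smooth distribution function $F_*$, whose density is positive exactly on $(0,2N)$ and increasing near $0$, with the following property. Let $p<a/N$ be close to $a/N$, and put $1+r=pb/\{(1-p)a\}$. Then (2.3), with $R$ computed from $F=pF_*$, has a complex $C^2$ solution $H$ that vanishes on $(-\infty,0]$ and satisfies
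$$e^{-\zeta_k(r)T}H(T+m)\to e^{\zeta_k(r)m}\qquad(T\to\infty)$$
in $C^2$ on bounded intervals. The same holds with $(a,b,k)$ replaced by $(b,a,-k)$, for a possibly different $F_*$.

*Proof.* For any $F_*$ supported in $[0,2N]$, we have $R=0$ on $(-\infty,0]$ and $R=1+r$ on $[2N+b,\infty)$. Given $h=\sum h_je^{i\xi_jm}\in L^2(\mathbb R/N\mathbb Z)$, continue $\sum h_je^{\zeta_j(r)m}$ from $[2N,\infty)$ by the backward recursion. The result is $b$-periodic on $(-\infty,0]$. Call this periodic function $\mathcal T_rh\in L^2(\mathbb R/b\mathbb Z)$.

We will choose $k$ and a symmetric set $J\subset\mathbb Z$ with
$$\inf_{j\in J}\operatorname{Re}\omega_j>\operatorname{Re}\omega_k.\tag{5.4}$$
Let $\Pi$ be the orthogonal projection onto the frequencies in $J$.

*Step 1: $r=0$ and $F_*$ is the point mass at $0$.* We prove
$$\|g\|_2\le K\|\Pi\mathcal T_0^*g\|_2.\tag{5.5}$$
Here $R(m)=m/b$ on $(0,b)$ and $R=1$ on $[b,\infty)$. Hence $\mathcal T_0h(m)=(1-m/b)h(m)+(m/b)h(m+a)$ on $(0,b)$. Extending $g$ by zero outside $(0,b)$, we get
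$$\mathcal T_0^*g(x)=(1-x/b)g(x)+\{(x-a)/b\}g(x-a),\qquad0<x<N.$$
Solving from the left for $g$ on $(0,b/2]$, and from the right for $g$ on $(b/2,b)$, gives $\|g\|_2\le K\|\mathcal T_0^*g\|_2$.

For $0<t<a$, call the points $t,t+a,\dots$ lying in $(0,N)$ a *block*. Define probability weights on the block by $\pi_{l+1}/\pi_l=(b-t-la)/(t+la)$, and put
$$\mathcal Kh(t)=\sum_l(-1)^l\pi_l(t)\,h(t+la).$$
Then $\mathcal K$ is bounded and $\mathcal K\mathcal T_0^*=0$. It suffices to show that
$$\|h\|_2\le K\|\mathcal Kh\|_2\quad\text{whenever }\Pi h=0,\tag{5.6}$$
because applying (5.6) to $h=(I-\Pi)\mathcal T_0^*g$ gives (5.5).

Suppose first that $a/b$ is irrational. Take $J=\{j:|1+\omega_j|>\eta\}$ and $k$ with $0<|1+\omega_k|<\eta$. If $\Pi h=0$, then $\|(-1)^lh(\cdot+la)-h\|_2\le l\eta\|h\|_2$. Blocks have bounded length, so
$$\|\mathcal Kh-h\|_{L^2(0,a)}\le K\eta\|h\|_2,\qquad\|h\|_2\le K\|h\|_{L^2(0,a)}+K\eta\|h\|_2,$$
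with $K$ independent of $\eta$. A small $\eta$ gives (5.6).

Suppose next that $a/b=A/B$ in lowest terms, so that $A,B\ge2$, and let $n=A+B$. The $\omega_j$ run through the $n$th roots of unity. Let $\omega_k$ be a nonreal one nearest to $-1$, and take $J=\{j:\operatorname{Re}\omega_j>\operatorname{Re}\omega_k\}$.

We may take $h$ real. If $\Pi h=0$, the sequence $(-1)^lh(t+la)$, $0\le l<n$, has the form
$$c_1\cos\tfrac{\pi l}n+c_2\sin\tfrac{\pi l}n\quad(n\text{ odd}),\qquad c_0+c_1\cos\tfrac{2\pi l}n+c_2\sin\tfrac{2\pi l}n\quad(n\text{ even}).$$
A nonzero function of this form has at most one real zero in $[0,n)$ if $n$ is odd, and at most two if $n$ is even.

The orbit $t+la$ modulo $N$, $0\le l<n$, splits into $A$ consecutive blocks. Up to sign, $\mathcal K$ takes a convex combination of the sequence on each block. If all these combinations vanish, the function has $A$ distinct zeros. Now $A\ge2$, and $A\ge3$ when $n$ is even, because $A$ is then odd. So the function is zero.

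This argument holds for every division into $A$ consecutive blocks and all probability weights. Compactness gives a uniform lower bound, and integration over $t$ gives (5.6).

In both cases the choice of $\omega_k$ can be made to serve $(a,b)$ and $(b,a)$ together.

*Step 2: smoothing.* Choose $F_*$ as in the statement and close in $L^1$ to the point mass. Then $R$ is uniformly close to its value in Step 1. Only boundedly many recursion steps enter $\mathcal T_0$, so (5.5) persists. Thus
$$V=\Pi\mathcal T_0^*(\mathcal T_0\Pi\mathcal T_0^*)^{-1}$$
is a bounded right inverse of $\mathcal T_0$ on $L^2$.

Conjugating $\mathcal T_0$ by translation through $x$ replaces $R$ by $R(\cdot+x)$, and this depends smoothly on $x$ in operator norm. Since $\Pi$ commutes with translations, the conjugates of $V$ are also smooth in $x$. Hence $V$ is bounded between the periodic Sobolev spaces $\mathcal H^3$.

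*Step 3: $r<0$.* Expanding $e^{(\zeta_j-i\xi_j)m}$ in a power series and using (5.3) shows that $\mathcal T_r\to\mathcal T_0$ in the $\mathcal H^3$ operator norm. So $\mathcal T_rV$ is invertible for small $r$. There is therefore $h\in\mathcal H^3$ with frequencies in $J$ and $\mathcal T_r(e^{i\xi_km}+h)=0$.

The corresponding solution is $C^2$ and vanishes on $(-\infty,0]$. By (5.3) and (5.4), $\sup_{j\in J}\operatorname{Re}\zeta_j<\operatorname{Re}\zeta_k$ for small $r<0$. Together with $\sum(1+j^2)|h_j|<\infty$, this gives the stated limit. ∎

The next lemma inverts the linearization of (2.2) in the pair $(G,H)$. The idea of using an algebraic right inverse for an underdetermined equation comes from Gromov (1986, Section 2.3.8).

**Lemma 5.2.** Let $R=1+r$ be constant, with $r\ne0$ small, and write $\mathcal A=\mathcal A_R$. Let $H_1=\operatorname{Re}(ze^{\zeta_k(r)m})$, with $|z|$ bounded above and away from zero. For each real $g\in C^2$ supported in $[-5N,5N]$, there are real $X,Z\in C^2$, linear in $g$ and supported in $[-5N+a,5N-b]$, such that
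$$\mathcal AX+(\Delta_+H_1)\,\mathcal AZ=g,\qquad\|X\|+\|Z\|\le Kr^{-2}\|g\|.$$

*Proof.* The two recursions give solutions $X^\pm$ of $\mathcal AX^\pm=g$, with $X^-=0$ on $(-\infty,-5N+a]$ and $X^+=0$ on $[5N-b,\infty)$. Subtracting $\mathcal A\{(1-\chi)X^-+\chi X^+\}$ from $g$ reduces the problem to $g$ supported in $[-2N,2N]$.

Put $\zeta=\zeta_k(r)$, $u=e^{a\zeta}$ and $v=e^{-b\zeta}=1-R+Ru$. Let $S$ be the shift by $a$. With $\mathsf e(m)=\frac12z(u-1)e^{\zeta m}$, we have $\Delta_+H_1=\mathsf e+\bar{\mathsf e}$. Conjugation by an exponential preserves constant coefficients, and direct calculation gives
$$\mathcal A_1:=\mathsf e\,\mathcal A\,\mathsf e^{-1}=\frac1v\mathcal A+\frac{R(1-R)(u-1)}{uv}(u-S),$$
$$\mathcal A_2:=(\mathsf e/\bar{\mathsf e})\,\mathcal A\,(\bar{\mathsf e}/\mathsf e)=\frac{\bar v}v\mathcal A+\frac{R(1-R)(u-\bar u)}{uv}(u-S).$$

For a function $\phi$, set $Z_\phi=(\bar{\mathsf e}^{-1}\mathcal A\bar{\mathsf e})(\phi/\mathsf e)$. Constant coefficient operators commute, so
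$$(\mathsf e+\bar{\mathsf e})\mathcal AZ_\phi=\mathcal A_1\mathcal A_2\phi+\mathcal A\{\bar{\mathsf e}\,\mathcal A(\phi/\mathsf e)\}=\kappa(S-u)^2\phi-\mathcal AX_\phi,$$
where $\kappa=R^2r^2(u-1)(u-\bar u)/(uv)^2$. Both $X_\phi$ and $Z_\phi$ are linear in $\phi$, have norm at most $K\|\phi\|$, and are supported within distance $N$ of the support of $\phi$.

Since $u\to\omega_k\notin\mathbb R$ as $r\to0$, we have $|\kappa|\asymp r^2$. For the same reason there is a linear polynomial $Q$ with bounded coefficients such that
$$Q(S)(S-u)^2+\bar Q(S)(S-\bar u)^2=1.$$
Take $\phi=\kappa^{-1}Q(S)g$ and $(X,Z)=2\operatorname{Re}(X_\phi,Z_\phi)$. ∎

**Proof of Theorem 3.3 when neither threshold is a multiple of the other.** We choose a small $\rho$, then a large $T$, then a small $\epsilon$. The symbols $O$ and $o$ refer to $\rho\to0$.

*Step 1: the middle of the distribution.* Let $\Phi$ increase from $-1$ to $1$, with $\Phi'(s)$ proportional to $e^{-1/(1-s^2)}$ on $(-1,1)$ and zero elsewhere. Put
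$$F_c(m)=a/N+\rho\Phi(\rho m).$$
Its odds function is $R=1+\rho\varrho(\rho m,\rho)$, with $\varrho$ smooth. For $\pm m\ge1/\rho+N$ it equals a constant $1+r_\pm$, where $r_\pm\asymp\pm\rho$. Write $\zeta_\pm=\zeta_k(r_\pm)$.

Each step of either recursion multiplies $C^2$ norms by at most $1+O(\rho)$. So on an interval $\mathcal I$ of length $O(1/\rho)$, every function $Y$ satisfies
$$\|Y\|_{\mathcal I}\le K\big(\|Y\|_{\mathcal I_0}+\rho^{-1}\|\mathcal A_RY\|\big).\tag{5.7}$$
Here $\mathcal I_0$ is the subinterval of length $N$ at either end of $\mathcal I$, and the last norm is over those $m$ with $[m-b,m+a]\subset\mathcal I$.

We use the standard WKB expansion
$$W(m)=\exp\Big\{i\xi_km+\int_0^{\rho m}\nu(s)\,ds\Big\},\qquad\nu=\sum_{l=0}^6\rho^l\nu_l.$$
With $s=\rho m$,
$$\frac{\mathcal A_RW}W=-\rho\varrho+\omega_k\Big\{(1+\rho\varrho)\exp\int_s^{s+\rho a}\nu-\exp\int_s^{s-\rho b}\nu\Big\}.$$
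The coefficient of $\rho^{l+1}$ is $\omega_kN\nu_l$ plus a polynomial in $\Phi,\nu_0,\dots,\nu_{l-1}$ and their derivatives. We can thus choose the $\nu_l$ successively so that $\|\mathcal A_RW\|=O(\rho^8)$ on $|m|\le3/\rho$. On this interval $|W|\asymp1$.

The $\nu_l$ are constant on each of the half-lines $\pm s\ge1$. Since the roots (5.3) are simple, $i\xi_k+\rho\nu=\zeta_\pm+O(\rho^8)$ there.

Let $W^\pm$ be the exact solution equal to $z_\pm e^{\zeta_\pm m}$ for $\pm m\ge1/\rho$, with $z_\pm$ chosen so that $W^\pm(\pm2/\rho)=W(\pm2/\rho)$. Then (5.7) gives
$$\|W^+-W^-\|=O(\rho^7)\quad\text{on }|m|\le2/\rho.\tag{5.8}$$

Define $m_1>0$ by $\Phi'(\rho m_1)=\rho^2$, and put $I_1=[m_1-6N,m_1+6N]$. We have $1-\rho m_1\asymp1/\log(1/\rho)$, so $F_c'\sim\rho^4$ uniformly on $I_1$. Also $1-\Phi(s)\le(1-s)\Phi'(s)$ for $0<s<1$.

It follows that on $[m_1-6N,\infty)$, the functions $L$ and $U$ differ from their limits $L_+$ and $U_+$ at $+\infty$ by $o(\rho^3)$ in $C^2$. A second use of (5.7) gives
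$$\|W^+-z_+e^{\zeta_+m}\|_{I_1}=o(\rho^2).\tag{5.9}$$

*Step 2: the tails.* Keep $F=F_c$ on $[-1/\rho,1/\rho]$. On the left put $F(m)=(a/N-\rho)F_*(m+T)$. On the right use the reflected construction from Lemma 5.1, ending at $T$. This gives a smooth law on $[-T,T]$.

Translating and rescaling the solutions of Lemma 5.1, and continuing them inward, gives solutions $H^-$ and $H^+$ of (2.2). They vanish on $(-\infty,-T]$ and $[T,\infty)$ respectively, and $H^\pm\to W^\pm$ in $C^2(I_1)$ as $T\to\infty$. Fix $T$ so that both errors are below $\rho^7$.

The density still vanishes on $[-T+2N,-1/\rho]$ and $[1/\rho,T-2N]$. Add $\epsilon\Psi$ to $F$, where $\Psi$ is smooth, is compactly supported in $|m|<T-3N/2$, and has $\Psi'>0$ on these two intervals. For small $\epsilon$ the density is positive on $(-T,T)$.

The functions $L$ and $U$ are unchanged on $|m|\ge T-N/2$. We keep $H^\pm$ near their respective ends and continue them inward again. The finitely many steps involved depend continuously on $\epsilon$. So for small $\epsilon$, (5.8) and (5.9) hold on $I_1$ with $H^\pm$ in place of $W^\pm$. The bounds on $L$ and $U$ there also persist, and $f\ge\rho^4/2$ on $I_1$.

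*Step 3: exact matching.* Put $c=\rho^7$, $\chi_1=\chi(\cdot-m_1)$, and
$$H_0=(1-\chi_1)\operatorname{Re}H^-+\chi_1(\operatorname{Re}H^++c),\qquad H_1=\operatorname{Re}(z_+e^{\zeta_+m}).$$
Constants solve (2.2). Hence $d=\mathcal D_GH_0$ is supported in $I=[m_1-5N,m_1+5N]$, with $\|d\|=O(\rho^7)$. Also $\|H_0-H_1\|_{I_1}=o(\rho^2)$.

Write $[Z,H]=\Delta_-Z\,\Delta_+H-\Delta_+Z\,\Delta_-H$ and $\mathcal A=\mathcal A_{1+r_+}$. Then
$$\mathcal D_{G+Z}H=\mathcal D_GH+[Z,H],\qquad[Z,H_1]=(\Delta_+H_1)\mathcal AZ.$$
For $g$ supported in $I$, Lemma 5.2, translated to $m_1$, gives $X,Z$ with $U_+\mathcal AX+[Z,H_1]=g$ and $\|X\|+\|Z\|\le K\rho^{-2}\|g\|$. Therefore
$$\mathcal D_{G+Z}(H_0+X)=d+g+(\mathcal D_G-U_+\mathcal A)X+[Z,H_0-H_1]+[Z,X].$$

Every term on the right is supported in $I$. The third and fourth terms are linear in $g$, with operator norm $o(1)$. The last term has Lipschitz constant $O(\rho^3)$ on the ball $\|g\|\le2\|d\|$. By the contraction principle, some $g$ in this ball makes the right side zero.

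For this $g$ we have $\|Z\|=O(\rho^5)$. So $f+Z''$ is a continuous probability density that is positive on $(-T,T)$. With this law, $H=H_0+X$ solves (2.2), vanishes on $(-\infty,-T]$, and equals $c\ne0$ on $[T,\infty)$.

It remains to bound $H''$ by a multiple of the density. Only the ends of the support need attention. Just to the right of $-T$, (2.2) reads $H=-G\cdot\Delta_+H/U$, and the second factor is $C^2$. So $|H''|$ is at most a multiple of $f+F+G$. This is at most a multiple of $f$, because $f$ is increasing there. The right end follows by reflection, applied to $H-c$.

Condition 2.1 therefore holds, with $H(\infty)\neq0$. The variance of $F_\tau$ is a quadratic in $\tau$ with leading coefficient $-H(\infty)^2$, so it is not constant. This proves Theorem 3.3, and with it the necessity parts of Theorems 3.1 and 3.2. ∎

## References

Aigner, D. J., Amemiya, T. and Poirier, D. J. (1976). On the estimation of production frontiers: maximum likelihood estimation of the parameters of a discontinuous density function. *International Economic Review* 17, 377–396.

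Breckling, J. and Chambers, R. (1988). M-quantiles. *Biometrika* 75, 761–771.

Daouia, A. and Paindaveine, D. (2019). From halfspace M-depth to multiple-output expectile regression. arXiv:1905.12718.

Gromov, M. (1986). *Partial Differential Relations*. Springer.

Huber, P. J. (1964). Robust estimation of a location parameter. *Annals of Mathematical Statistics* 35, 73–101.

Jones, M. C. (1994). Expectiles and M-quantiles are quantiles. *Statistics & Probability Letters* 20, 149–153.

Konen, D. and Paindaveine, D. (2025). Existence and breakdown analysis of M-quantiles in general Hilbert spaces. *Electronic Journal of Statistics* 19, 5778–5804.

Man, R., Tan, K. M., Wang, Z. and Zhou, W.-X. (2024). Retire: robust expectile regression in high dimensions. *Journal of Econometrics* 239. arXiv:2212.05562.

Newey, W. K. and Powell, J. L. (1987). Asymmetric least squares estimation and testing. *Econometrica* 55, 819–847.

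Taggart, R. J. (2022). Point forecasting and forecast evaluation with generalized Huber loss. *Electronic Journal of Statistics* 16, 201–231.

Zhao, J., Yan, G. and Zhang, Y. (2019). Robust estimation and shrinkage in ultrahigh dimensional expectile regression with heavy tails and variance heterogeneity. arXiv:1909.09302.
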